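# A Sparse Feature Weighting for Minkowski Distances with Optimal Trade-off between Sparsity and Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many features must keep a non-zero weight if a weighted Minkowski ($\ell_p$) distance is to preserve all pairwise distances among $n$ observations up to a factor $\alpha$. For all $p\ge2$ and $\alpha\ge2$, the worst-case number is
$$n\cdot 2^{\Theta(\min\{p,\ \log n\}/\alpha)},$$
up to an absolute constant factor. Such a trade-off was known for $p=\infty$. For fixed $p>2$ and constant distortion, the best bound in the literature was of order $\min\{n^{p/2},n^2\}$. We also find the exact order $\min\{n^2,\ n\varepsilon^{-2p/(p+2)}\}$ for fixed $p$ and distortion $1+\varepsilon$. Finally, we show that the same trade-off, with $k$ in place of $n$, governs the number of features needed to assign observations to $k$ given centroids.

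## I. Introduction

Many methods of clustering and classification see a dataset only through the distances between its observations. In genomics, imaging and text analysis, these distances are accumulated over a number $d$ of features that far exceeds the number $n$ of observations. Random projections can shorten such data, but each new coordinate mixes many of the old ones. When measurements are costly, or the result must be interpreted, one prefers to keep a few of the original features and discard the rest.

The usual device is a vector of non-negative feature weights. Weighted $k$-means [1] learns such weights, Minkowski weighted $k$-means [2] does so for $\ell_p$ distances, and sparse clustering [3] forces most of the weights to vanish. This raises a basic question. *How sparse can the weights be if the weighted distance is to retain the geometry of the data?* We answer it for every $p\ge 2$.

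### A. Relation to Prior Works

Carathéodory's theorem shows that $\binom n2$ weighted features preserve all distances exactly [4]. For $p=2$, spectral sparsification [5] gives distortion $1+\varepsilon$ with $O(n/\varepsilon^2)$ features. Cohen *et al.* [6] showed that $O(k/\varepsilon^2)$ features preserve all $k$-means costs.

For $p>2$, the classical approach discretizes the norm on the whole span of the data and uses $O_{p,\varepsilon}(n^{p/2}\log n)$ features [7], [8] (see also the survey [9]). Pellegrino and Teixeira [10] recently removed the logarithm. The exponent $p/2$ is necessary for subspaces, so this approach does not improve on $n^2$ once $p\ge4$. Dimension $n^{o(1)}$ is possible for fixed $p$ and fixed distortion if the points may be repositioned freely [11], but such maps do not select features.

Herold *et al.* [12] studied nearest neighbor search that reads few coordinates. For $p=1,2$, they sample one near-linear set of coordinates that serves all pairs. For general $p$ their space is quadratic in $n$, and their bounds are exponential in $p$.

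White and Zhang [13, Question 5] asked how many coordinates preserve all $\ell_\infty$ distances up to a factor $\alpha$, and proved that the answer is $n^{1+\Theta(1/\alpha)}$. Their upper bound can be transferred to $\ell_p$ after a reduction to $n^2$ coordinates, but the distortion then grows by a factor $n^{2/p}$. This is harmless only when $p$ is at least of order $\log n$. To the best of our knowledge, the trade-off was open between these Euclidean and $\ell_\infty$ regimes. Table I compares the results.

**Table I. Dimension needed to preserve the $\ell_p$ distances among $n$ points**

| Reference | $p$ | Distortion | Dimension | Selects features |
|---|---|---|---|---|
| Ball [4] | $p\geq1$ | $1$ | $\binom n2$ | ✓ |
| Batson *et al.* [5] | $2$ | $1+\varepsilon$ | $O(n/\varepsilon^2)$ | ✓ |
| Pellegrino and Teixeira [10] | $p>2$ | $1+\varepsilon$ | $O_{p,\varepsilon}(n^{p/2})$ | ✓ |
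| OpenAI [11] | fixed $p>1$ | fixed $\alpha>1$ | $n^{o(1)}$ | ✗ |
| White and Zhang [13] | $\infty$ | $\alpha$ | $n^{1+\Theta(1/\alpha)}$ | ✓ |
| Theorem IV.2 | $p\ge2$ | $1+\varepsilon$ | $\Theta_p(\min\{n^2,n\varepsilon^{-2p/(p+2)}\})$ | ✓ |
| Theorem V.3 | $p\ge2$ | $\alpha\ge2$ | $\Theta(n)\,2^{\Theta(\min\{p,\log n\}/\alpha)}$ | ✓ |

### B. Summary of Our Contributions

We propose the Halve-and-Complete (HC) algorithm in Section IV. In Theorem V.3, our main result, we show that its trade-off between sparsity and distortion is optimal up to absolute constants. For example, when $p$ and $n$ are large, the best worst-case distortion with $2n$ features is $\Theta(\min\{p,\log n\})$. Theorem IV.2 treats distortion close to $1$, and Theorem V.4 treats assignment to centroids.

The last phase of HC is the greedy rule of White and Zhang [13], with an $\ell_p$ test in place of their $\ell_\infty$ test. Two obstacles arise for finite $p$.

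1. A distance may be spread over many coordinates, so that no single coordinate represents it. We handle all such pairs at once by partial coloring.
2. The girth argument of [13] bounds the number of greedy steps only by $n^{1+O(1/\alpha)}$. We show that very few steps can join two vertices whose neighborhoods already contain $2^{O(p)}$ points. This is what replaces $\log n$ by $p$.

Both arguments rest on one routing lemma for graphs with ordered edges. It is a deterministic variant of the hierarchies used for distance oracles and spanners [14]–[16]. Sparsification by repeated partial coloring follows Reis and Rothvoss [17], and a similar iteration appears in [10]. Our lower bound for large distortion adapts the high-girth construction of [13] to weights and finite $p$.

### C. A Motivating Example

Take one feature for each pair $i<j$ of observations. It equals $1$ on observation $i$, equals $-1$ on observation $j$, and vanishes elsewhere. All pairwise distances are then equal. For $p=\infty$, dropping any feature halves one distance, so distortion below $2$ requires all $\binom n2$ features [13].

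For finite $p$, keep the features on the edges of a $\Delta$-regular graph, with equal weights. Up to scaling, the $p$-th power of the distance becomes $2^p+2(\Delta-1)$ for adjacent pairs and $2\Delta$ for the others. The distortion is
$$\Big(1+\frac{2^{p-1}-1}{\Delta}\Big)^{1/p}.$$
Thus the number of features needed per observation depends on $p$ and not on $n$. We prove that this holds for every dataset.

## II. Background

### A. Some Preliminary Concepts

An *ordered graph* is a finite graph with a total order $\prec$ on its edges. Each edge has an arbitrary fixed orientation, from its tail to its head. Walks may traverse edges in either direction. Ordered multigraphs, with loops allowed, are defined in the same way. The *girth* of a graph is the length of its shortest cycle.

We use two published results.

**Theorem II.1** (Lovett and Meka [18]). *Let $M_1,M_2,\dots\in\mathbb R^m$ be finitely many vectors, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. Then there is $z\in[-1,1]^m$ such that $|\langle z,M_j\rangle|\le c_j\|M_j\|_2$ for all $j$, and $|z_l|=1$ for at least $m/2$ indices $l$.*

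In [18], the conclusion is $|z_l|\ge1-\delta$ for arbitrarily small $\delta>0$. The form above follows by compactness.

**Theorem II.2** (Erdős and Sachs [19]). *For all integers $\Delta,g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with at most $\Delta^g$ vertices, and hence at most $\Delta^{2g}$ edges.*

### B. The Setup and Notations

A dataset is a list $x_1,\dots,x_n\in\mathbb R^d$ with $n\ge2$. Repetitions are allowed. Throughout, $2\le p<\infty$ and
$$q=\min\{p,\log_2n\},\qquad \gamma=\frac{2p}{p+2}\in[1,2).$$
We write $\|v\|$ for the $\ell_p$ norm and $v|_S$ for the restriction of $v$ to a set $S$ of features. For weights $w\in\mathbb R_+^d$, let
$$\|v\|_w=\Big(\sum_{l=1}^dw_l|v_l|^p\Big)^{1/p}.$$
To *absorb* $w$ is to multiply feature $l$ by $w_l^{1/p}$ and delete the features of weight zero. The constants $c,C,C_1,C_2$ are absolute. In particular, they do not depend on $p$.

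**Definition II.1.** The weights $w$ have *distortion at most $\alpha$* if
$$\frac{\|x_i-x_j\|}{\alpha}\le\|x_i-x_j\|_w\le\|x_i-x_j\|\qquad\text{for all }i,j.$$
We let $s_p(n,\alpha)$ be the least $m$ such that every dataset of $n$ points, in any dimension, has weights of distortion at most $\alpha$ with at most $m$ non-zero entries.

For every $\alpha\geq1$,
$$n-1\le s_p(n,\alpha)\le\binom n2.\tag{1}$$
For the lower bound, take the origin and $n-1$ standard basis vectors. For the upper bound, apply Carathéodory's theorem for cones to the $d$ vectors $(|x_{il}-x_{jl}|^p)_{i<j}$.

## III. Routing and Growth in Ordered Graphs

The first lemma joins the ends of every edge through a small stock of walks. Long walks are allowed, but there are very few of them.

**Lemma III.1.** *Consider an ordered multigraph on $N$ vertices and an integer $K\ge2$. There are a set $H$ of edges and families $\mathcal F_0,\mathcal F_1,\dots$ of non-empty walks with the following properties.*

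1. *We have $|H|\le2KN$ and $|\mathcal F_t|\le2K^{1-t}N$. Each walk in $\mathcal F_t$ has at most $2\cdot5^t$ edges.*
2. *Every edge $e$ has a route. This is a concatenation of walks from these families, some possibly reversed, that leads from the tail of $e$ to its head and uses at most two walks from each $\mathcal F_t$.*
3. *All edges on the route of $e$ are $\preceq e$. If $e\notin H$, they are all $\prec e$.*

*Proof.* See Appendix A. ∎

We regard walks in different families as different objects.

For an integer $r\ge1$, let $B_e(u)$ be the set of vertices reachable from $u$ in at most $r$ steps along edges $\prec e$. The second lemma is a local, ordered form of the Moore bound (compare [20]).

**Lemma III.2.** *Suppose an ordered graph has $n$ vertices, $bn$ edges with $b>1$, and girth greater than $2r+1$. Then some edge $e$ satisfies $|B_e(u)|\ge\frac12b^{r/3}$ at both of its ends $u$.*

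*Proof.* See Appendix B. ∎

## IV. The HC Algorithm and its Distortion

The basic operation removes one eighth of the features. Its error is small if there are many features, or if the differences to be preserved have no large coordinate.

**Theorem IV.1.** *Let $x_1,\dots,x_n\in\mathbb R^m$ and $\zeta>0$. Let $Q$ be a set of pairs whose differences $v=x_i-x_j$ are non-zero and satisfy $\|v\|_\infty\le\zeta\|v\|$. Put*
$$\kappa=10^5(n/m)^{1/p},\qquad\mu=\min\{\zeta,\kappa\}.$$
*There is $w\in[0,2]^m$, with at most $7m/8$ non-zero entries, such that every pair in $Q$ satisfies*
$$\big|\,\|v\|_w^p-\|v\|^p\big|\le40^p\kappa^2(\mu\kappa)^{(p-2)/4}\,\|v\|^p.$$

*Proof.* We write each distance as a sum of interactions between two walks, and then balance all the interactions together.

**Step 1.** *At least half of the features are small on all walks.*

*Proof of Step 1.* View $Q$ as a graph on $\{1,\dots,n\}$, ordered by non-decreasing length $\|v\|$. Apply Lemma III.1 with $K=\lceil2\cdot10^{4p}\rceil$.

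For $W\in\mathcal F_t$, let $W^-,W^+\in\mathbb R^m$ be its first and last data points, and put $v_W=W^+-W^-$. Let $\lambda_W>0$ be the sum of the lengths of its edges. Then $\|v_W\|\le\lambda_W$ and $\|v_W\|_\infty\le\zeta\lambda_W$. Define
$$a_W=10^{-4t}\lambda_W,\qquad\tau_l=\sum_W\frac{|v_{W,l}|^p}{a_W^p},$$
where the sum runs over all the families. We have
$$\sum_l\tau_l\le\sum_{t\ge0}2K^{1-t}n\,10^{4tp}\le4Kn\le\frac{m\kappa^p}{2}.$$
Hence $J=\{l:\tau_l\le\kappa^p\}$ has at least $m/2$ elements.

For $l\in J$, the number $|v_{W,l}|$ is at most $10^{-4t}\kappa\lambda_W$ and at most $\mu\lambda_W$. It is therefore at most their geometric mean, $10^{-2t}(\mu\kappa)^{1/2}\lambda_W$. Since $\|y\|_{2p}^2\le\|y\|_\infty\|y\|$ for every vector $y$,
$$\big\|v_W|_J\big\|_{2p}\le10^{-t}(\mu\kappa)^{1/4}\lambda_W.\tag{2}$$

**Step 2.** *Each distance splits into interactions of small Euclidean norm.*

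*Proof of Step 2.* Let $\phi(s)=|s|^p$. For two walks $W,U$, define $M(W,U)\in\mathbb R^J$ by
$$M_l(W,U)=\phi(W_l^+-U_l^-)+\phi(W_l^--U_l^+)-\phi(W_l^+-U_l^+)-\phi(W_l^--U_l^-).$$
As $\phi$ is twice continuously differentiable,
$$M_l(W,U)=v_{W,l}\,v_{U,l}\int_0^1\!\!\int_0^1\phi''\big(W_l^-+sv_{W,l}-U_l^--s'v_{U,l}\big)\,ds\,ds'.\tag{3}$$

Fix a pair in $Q$ with difference $v$, length $\rho=\|v\|$ and route $\mathcal R$. Reversing a walk changes the sign of $M$. Telescoping in both arguments therefore gives
$$2|v_l|^p=\sum_{W,U\in\mathcal R}\pm M_l(W,U),\tag{4}$$
with signs that do not depend on $l$.

Define $h\in\mathbb R^J$ by $h_l=\sum_{W\in\mathcal R}|v_{W,l}|$. The route has at most two walks from $\mathcal F_t$, and each of them has $\lambda_W\le2\cdot5^t\rho$. With (2), this yields
$$\sum_{W\in\mathcal R}a_W\le8\rho,\qquad\|h\|_{2p}\le8\rho(\mu\kappa)^{1/4}.\tag{5}$$

For $W,U\in\mathcal R$, the argument of $\phi''$ in (3) has absolute value at most $h_l$. Thus $|M_l(W,U)|\le p^2|v_{W,l}v_{U,l}|h_l^{p-2}$. Hölder's inequality, with $\frac12=\frac1p+\frac{p-2}{2p}$, gives
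$$\|M(W,U)\|_2\le p^2a_Wa_U\,\theta(W,U)\,\|h\|_{2p}^{p-2},\tag{6}$$
where, for any two walks,
$$\theta(W,U)=\frac1{a_Wa_U}\Big(\sum_{l\in J}|v_{W,l}v_{U,l}|^p\Big)^{1/p}.$$

**Step 3.** *One partial coloring balances all the interactions.*

*Proof of Step 3.* Summing over all ordered pairs of walks,
$$\sum_{W,U}\theta(W,U)^p=\sum_{l\in J}\tau_l^2\le|J|\kappa^{2p}.$$
If $\theta(W,U)=0$, then $M(W,U)=0$ by (3). Otherwise set $c(W,U)=8\sqrt p\,\kappa^2/\theta(W,U)$. The maximum of $y^pe^{-y^2/16}$ over $y>0$ is $(8p/e)^{p/2}$, so
$$\sum_{W,U}e^{-c(W,U)^2/16}\le\Big(\frac{8p}e\Big)^{p/2}(64p)^{-p/2}|J|=(8e)^{-p/2}|J|\le\frac{|J|}{16}.$$
Let $z\in[-1,1]^J$ be given by Theorem II.1. By (4)–(6),
$$\Big|\sum_{l\in J}z_l|v_l|^p\Big|\le4p^{5/2}\kappa^2\Big(\sum_{W\in\mathcal R}a_W\Big)^2\|h\|_{2p}^{p-2}\le4p^{5/2}8^p\kappa^2(\mu\kappa)^{(p-2)/4}\rho^p.$$
Note that $4p^{5/2}\le5^p$ for $p\ge2$. After replacing $z$ by $-z$ if necessary, at least $|J|/4\ge m/8$ of its entries equal $-1$. Take $w=1+z$ on $J$ and $w=1$ elsewhere. ∎

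Repeating this operation on all pairs gives the correct order for small distortion.

**Theorem IV.2.** *There is an absolute constant $C_1\ge2$ such that, for $0<\varepsilon\le1$,*
$$\frac{\min\{n^2,\ n\varepsilon^{-\gamma}\}}{192\,p^2}\le s_p(n,1+\varepsilon)\le\min\{n^2,\ C_1^p\,n\varepsilon^{-\gamma}\}.$$

*Proof.* See Appendix C. ∎

For pairs without a dominant coordinate, the operation can be repeated until far fewer than $n$ features remain.

**Theorem IV.3.** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $p\ge4$ and $x_1,\dots,x_n\in\mathbb R^m$, where $m\le C_1^pn$. Call a pair with difference $v\ne0$ flat if $\|v\|_\infty\le\eta\|v\|$, and peaked otherwise. Then there is a set $S_0$ of at most $4^{-p}n$ features such that $\|v|_{S_0}\|\ge\eta\|v\|$ for every flat pair.*

*Proof.* See Appendix D. ∎

Algorithm 1 combines these results with a greedy treatment of the peaked pairs.

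> **Algorithm 1: The Halve-and-Complete (HC) Algorithm**
>
> **Data:** $x_1,\dots,x_n\in\mathbb R^d$, an exponent $p\ge4$, an integer $r\ge1$.
>
> **Result:** feature weights $w$.
>
> 1. By Theorem IV.2, find weights $w^0$ of distortion at most $2$ on at most $C_1^pn$ features. Absorb $w^0$.
> 2. Find the set $S_0$ of Theorem IV.3 for the resulting dataset.
> 3. Put $\beta=\eta/(8r)$ and $S=\emptyset$. Visit the peaked pairs in order of non-increasing length. If the current difference satisfies $\|v|_S\|<\beta\|v\|$, add to $S$ a feature $l$ with $|v_l|>\eta\|v\|$.
> 4. Return $w_l=w_l^0$ for $l\in S_0\cup S$, and $w_l=0$ otherwise.

**Theorem IV.4.** *The weights returned by Algorithm 1 have distortion at most $16r/\eta$.*

*Proof.* Let $v$ be a difference in the dataset produced by line 1. Lines 2 and 3 ensure that $\beta\|v\|\le\|v|_{S_0\cup S}\|\le\|v\|$. Line 1 contributes a further factor of at most $2$. ∎

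## V. Optimality of the HC Algorithm

### A. The Trade-off Theorem

We first bound the number of features that HC selects (Theorem V.1). We then give a matching lower bound (Theorem V.2), and combine the two in Theorem V.3.

**Theorem V.1.** *Algorithm 1 returns at most $n\,(2^{36q/r}+2^{-p})$ non-zero weights.*

*Proof.* We work with the dataset produced by line 1. Following [13], let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs that caused an addition in line 3. For an edge $e$, let $\rho_e$ be its length and $l(e)$ the feature it added. Since $\beta<\eta$, this feature was not already in $S$. So the features $l(e)$ are distinct, and $G$ has $|S|$ edges.

Order the edges backwards in time, so that $e'\prec e$ means that $e'$ was visited after $e$. In that case $\rho_{e'}\le\rho_e$.

Define $f_e(u)=x_{u,l(e)}/\rho_e$. For a walk $W$, let $f_e[W]$ be the value of $f_e$ at its last vertex minus the value at its first vertex. By the choice of $l(e)$,
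$$|f_e[e]|>\eta.\tag{7}$$

**Step 1.** *Let $W$ be a walk with at most $T$ edges, and let $I(W)$ be the set of edges that are $\succ$ every edge of $W$. Then*
$$\sum_{e\in I(W)}|f_e[W]|^p\le(T\beta)^p.\tag{8}$$
*Moreover, $G$ has girth greater than $8r$.*

*Proof of Step 1.* Let $e'$ be an edge with difference $v$. When $e'$ was visited, $S$ consisted of the features $l(e)$ with $e\succ e'$, and $\|v|_S\|<\beta\rho_{e'}$. Since $\rho_e\ge\rho_{e'}$ for these edges,
$$\sum_{e\succ e'}|f_e[e']|^p\le\beta^p.$$
The triangle inequality in $\ell_p(I(W))$ now gives (8).

Given a cycle with $T+1$ edges, let $e$ be its largest edge and $W$ the rest of the cycle. By (7) and (8), $\eta<T\beta$. Hence $T>8r$.

Call an edge $e$ *rich* if $|B_e(u)|\ge2000^p$ at both of its ends $u$, and *poor* otherwise.

**Step 2.** *There are at most $2^{36q/r}n$ poor edges.*

*Proof of Step 2.* Suppose there are $bn$ poor edges, where we may assume $b>1$. Apply Lemma III.2 to the graph that they form. Balls only grow when the other edges of $G$ are restored. So some poor edge $e$ has $|B_e(u)|\ge\frac12b^{r/3}$ at both ends. Therefore
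$$b^{r/3}\le2\min\{2000^p,n\}\le2^{1+11q}\le2^{12q}.$$

**Step 3.** *There is a set $Z$ of at most $2000^{-p}n$ vertices with the following property. Each end $u$ of a rich edge is joined to a vertex $\pi(u)\in Z$ by a walk $A(u)$ of at most $2r$ edges, all of which are $\prec$ every rich edge at $u$.*

*Proof of Step 3.* Let $\sigma(u)$ be the smallest rich edge at $u$, and put $B(u)=B_{\sigma(u)}(u)$. Visit these vertices in non-decreasing order of $\sigma(u)$. Put $u$ into $Z$ if $B(u)$ is disjoint from the sets $B(z)$ of the vertices $z$ already chosen. The chosen sets are disjoint and have at least $2000^p$ elements each, which bounds $|Z|$.

For $u\in Z$, take $\pi(u)=u$ and the empty walk. Any other $u$ has some $\pi(u)\in Z$ with $\sigma(\pi(u))\preceq\sigma(u)$ and $B(u)\cap B(\pi(u))\ne\emptyset$. Passing through a common vertex of the two balls gives the walk $A(u)$.

**Step 4.** *There are at most $4^{-p}n$ rich edges.*

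*Proof of Step 4.* Form an ordered multigraph $G'$ on $Z$ by replacing each rich edge $e=(u,u')$ with an edge from $\pi(u)$ to $\pi(u')$, keeping the order. This edge expands into a walk in $G$, consisting of $A(u)$ reversed, then $e$, then $A(u')$. That walk has at most $4r+1\le5r$ edges, all $\preceq e$.

Apply Lemma III.1 to $G'$ with $K=\lceil2\cdot10^p\rceil$. Each $W\in\mathcal F_t$ expands into a walk in $G$ with at most $10\cdot5^tr$ edges, which we also call $W$.

Let $e=(u,u')$ be a rich edge outside $H$. By (8), $f_e$ changes by at most $2r\beta=\eta/4$ along each of $A(u)$ and $A(u')$. Hence, by (7),
$$|f_e(\pi(u'))-f_e(\pi(u))|>\frac\eta2=\sum_{t\ge0}2\cdot\frac{\eta\,2^{-t}}8.$$
It follows that, for some $t$, a walk $W\in\mathcal F_t$ on the route of $e$ has $|f_e[W]|>\eta2^{-t}/8$. Charge $e$ to this walk.

Since $e\notin H$, we have $e\in I(W)$. By (8), the number of edges charged to a given $W\in\mathcal F_t$ is therefore at most
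$$\Big(\frac{10\cdot5^tr\beta}{\eta2^{-t}/8}\Big)^p=10^{(t+1)p}.$$
The number of rich edges is thus at most
$$2K|Z|+\sum_{t\ge0}2K^{1-t}|Z|\,10^{(t+1)p}\le5K\,10^p|Z|\le15\cdot20^{-p}n\le4^{-p}n.$$

Steps 2 and 4 bound $|S|$. Adding $|S_0|\le4^{-p}n$ and using $2\cdot4^{-p}\le2^{-p}$ completes the proof. ∎

The lower bound needs graphs of high girth with at most $2^q$ edges.

**Lemma V.1.** *Let $q\ge24$, $2\le\alpha\le2^{q/4}$ and $g=\lceil5\alpha\rceil$. There is a graph of girth at least $g$, with $N\geq1$ vertices and $E$ edges, such that $2^{q/(576\alpha)}N\le E\le2^q$.*

*Proof.* See Appendix E. ∎

**Theorem V.2.** *If $q\ge24$ and $2\le\alpha\le2^{q/4}$, then $s_p(n,\alpha)\ge n\,2^{q/(1152\alpha)}$.*

*Proof.* Let $G$ be the graph of Lemma V.1. As in [13], take one point $x_y$ for each vertex $y$ and one feature for each edge $e$:
$$x_{y,e}=\min\{g-1,\ \operatorname{dist}_{G-e}(\operatorname{tail}(e),y)\}.$$
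Let $v_e$ be the difference across the edge $e$. Its coordinate $e$ has absolute value $g-1$. Its other coordinates have absolute value at most $1$, so together they have norm at most $E^{1/p}\le2$.

Suppose $w$ has distortion at most $\alpha$. Then
$$w_e^{1/p}(g-1)\le\|v_e\|_w\le\|v_e\|\le g+1,$$
so $w_e^{1/p}\le2$ for every $e$. If some $w_e$ were zero, we would have
$$\|v_e\|_w\le4<\frac{g-1}\alpha\le\frac{\|v_e\|}\alpha,$$
a contradiction. Hence all $E$ features are needed.

Since $N\le2^q\le n$, we can place $\lfloor n/N\rfloor\ge n/(2N)$ copies of this dataset on disjoint sets of features. Make each remaining point by adding a new standard basis vector to the first point. Each of these new features is needed as well. With $b=E/N$, the number of needed features is
$$n+\lfloor n/N\rfloor(E-N)\ge\frac{n(1+b)}2\ge n\sqrt b\ge n\,2^{q/(1152\alpha)}.\qquad∎$$

We can now prove the main result.

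**Theorem V.3.** *There are absolute constants $c,C>0$ such that, for all $n\ge2$, $2\le p<\infty$ and $\alpha\ge2$, with $q=\min\{p,\log_2n\}$,*
$$c\,n\,2^{cq/\alpha}\le s_p(n,\alpha)\le C\,n\,2^{Cq/\alpha}.$$
*If $q\ge24$ and $\alpha\le2^{q/4}$, the leading factors can be dropped:*
$$\frac{cq}\alpha\le\log_2\frac{s_p(n,\alpha)}n\le\frac{Cq}\alpha.$$

*Proof.* For the lower bounds, Theorem V.2 covers the range $q\ge24$, $\alpha\le2^{q/4}$. Outside this range $q/\alpha\le12$, and (1) suffices.

For the upper bounds there are three cases.

- If $p<4$, Theorem IV.2 gives $s_p(n,\alpha)\le C_1^4n$. This case does not occur when $q\ge24$.
- If $\alpha<16/\eta$, the same theorem gives $s_p(n,\alpha)\le nC_1^q\le n2^{Cq/\alpha}$.
- Otherwise, run Algorithm 1 with $r=\lfloor\eta\alpha/16\rfloor\ge\eta\alpha/32$. Theorems IV.4 and V.1 give
$$s_p(n,\alpha)\le n\,2^{1152q/(\eta\alpha)}(1+2^{-p}).$$

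The factor $1+2^{-p}$ is always at most $2$. When $\alpha\le2^{q/4}$, it is at most $1+1/\alpha\le2^{2q/\alpha}$, and so it can be moved into the exponent. ∎

**Remark 1.** Once $q$ exceeds an absolute constant, the second statement shows that the best worst-case distortion with $2n$ features is $\Theta(q)$. For $p\ge\log_2n$, we recover the rate $n^{1+\Theta(1/\alpha)}$ of [13].

### B. Assignment to Centroids from Few Features

Let $P$ be a distribution on $\mathbb R^d$ with a finite $p$-th moment, for instance an empirical distribution. Let $z_1,\dots,z_k$ be centroids, with $k\ge2$. For a measurable rule $a:\mathbb R^d\to\{1,\dots,k\}$, define
$$\Phi(a)=\Big(\int\|x-z_{a(x)}\|^p\,P(dx)\Big)^{1/p}.$$
This cost is measured on all $d$ features. Let $a^*$ and $a_w$ assign each point to its nearest centroid under $\|\cdot\|$ and $\|\cdot\|_w$ respectively, with ties broken by index. The rule $a_w$ reads only the features of non-zero weight.

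**Theorem V.4.** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge2$, $p\ge2$ and $\alpha\ge2$, with $q=\min\{p,\log_2k\}$.*

1. *For every $P$ and all centroids, some $w$ with at most $Ck\,2^{Cq/\alpha}$ non-zero entries satisfies $\Phi(a_w)\le(2\alpha+1)\Phi(a^*)$.*
2. *For some $P$ and some centroids, every rule $a$ that depends only on a fixed set of fewer than $ck\,2^{cq/\alpha}$ features satisfies $\Phi(a)>\alpha\Phi(a^*)$.*

*Proof.* (1) As in weighted $k$-means [1], consider the within-cluster dispersion of each feature,
$$D_l=\int|x_l-z_{a^*(x),l}|^p\,P(dx).$$
Encode all the dispersions in one extra point, $z_0=z_1+(D_l^{1/p})_{l\le d}$. Apply Theorem V.3 to $z_0,\dots,z_k$ to obtain $w$. For the pair $z_0,z_1$, Definition II.1 gives
$$\int\|x-z_{a^*(x)}\|_w^p\,P(dx)=\sum_lw_lD_l\le\sum_lD_l=\Phi(a^*)^p.\tag{9}$$
For any $x$, with $j=a^*(x)$ and $j'=a_w(x)$,
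$$\|x-z_{j'}\|\le\|x-z_j\|+\alpha\|z_j-z_{j'}\|_w\le\|x-z_j\|+2\alpha\|x-z_j\|_w,$$
as in [13, Lemma 11]. Take $L_p(P)$ norms and use (9).

(2) Suppose first that $q\ge24$ and $\alpha\le2^{q/4}$. Take the dataset from the proof of Theorem V.2, with $n=k$, as the centroids. To draw from $P$, choose a uniformly random edge $e=(u,u')$ among all the copies of $G$. With probability $1/2$, output $x_u$. Otherwise, output $x_u$ with its coordinate $e$ replaced by that of $x_{u'}$.

The first output is a centroid, and the second is within distance $2$ of $x_{u'}$. Hence $\Phi(a^*)^p\le2^p/2$.

The two outputs are at distance $g-1$. A rule that ignores feature $e$ sends both to the same centroid. By convexity, the average $p$-th power of their distances to it is at least $((g-1)/2)^p$. A rule that ignores at least half of the edge features thus has
$$\Phi(a)^p\ge\frac12\Big(\frac{g-1}2\Big)^p>\frac12(2\alpha)^p\ge\alpha^p\Phi(a^*)^p.$$
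There are at least $\frac k2\,2^{q/(576\alpha)}$ edge features, which proves the claim in this range.

In the remaining range, $q/\alpha\le12$. Take the origin and $k-1$ standard basis vectors as centroids, and let $P$ be uniform on them. Then $\Phi(a^*)=0$, while a rule that ignores any feature has positive cost. ∎

**Remark 2.** Thus $O(k)$ features suffice for a cost ratio of $O(\min\{p,\log k\})$. The threshold trees of [21] also read $O(k)$ features. They are a more restricted kind of rule, and their guarantee in our normalization is $O(k^{1-1/p}\log^{2/p}k)$.

## VI. Conclusion and Future Works

We determined the number of weighted features needed to preserve Minkowski distances for $p\ge2$. For distortion $\alpha\ge2$, the number per observation is exponential in $\min\{p,\log n\}/\alpha$. For fixed $p$ and distortion $1+\varepsilon$, it is of order $\min\{n,\varepsilon^{-2p/(p+2)}\}$. No assumption on the data is needed.

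Several refinements remain open. Our constants are large, and we have not identified the exact constant in the exponent. For $\alpha>2^{q/4}$, our bounds give $s_p(n,\alpha)=\Theta(n)$ but do not determine the excess over $n-1$. We have also not analyzed the running time of HC, and a fast implementation would be useful.

## Appendix: Proofs of the Remaining Theorems and Lemmas

### A. Proof of Lemma III.1

We construct vertex sets $V_0\supseteq V_1\supseteq\cdots$ and edge sets $E_0\supseteq E_1\supseteq\cdots$. Each $e\in E_t$ carries a walk $W_t(e)$ with both ends in $V_t$ and at most $5^t$ edges, all $\preceq e$. Initially, $V_0$ and $E_0$ contain all vertices and edges, and $W_0(e)=e$. Stage $t$ has three parts.

*Neighbors.* Say that $e\in E_t$ *introduces* two distinct vertices to each other if it is the smallest edge of $E_t$ whose walk $W_t(e)$ has these two ends. For $z\in V_t$, let $R(z)$ consist of the first $K$ vertices introduced to $z$, or all of them if there are fewer. For each $z'\in R(z)$, put the introducing edge $e'$ into $H$, and put $W_t(e')$ into $\mathcal F_t$. Call $z$ *full* if $|R(z)|=K$. In that case, let $\sigma(z)$ be the edge that introduces the last member of $R(z)$.

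*Parents.* Visit the full vertices in non-decreasing order of $\sigma$. Put $z$ into $V_{t+1}$ if $R(z)$ is disjoint from the sets $R(z')$ of the vertices already chosen. Then $|V_{t+1}|\le|V_t|/K$.

For $z\in V_{t+1}$, let $A_t(z)$ be the empty walk. For any other full $z$, there is $z'\in V_{t+1}$ with $\sigma(z')\preceq\sigma(z)$ and $R(z)\cap R(z')\ne\emptyset$. Passing through a common member gives a walk $A_t(z)$ from $z$ to $z'$ with at most $2\cdot5^t$ edges, all $\preceq\sigma(z)$. Put this walk into $\mathcal F_t$.

*Surviving edges.* Let $e\in E_t$, and let $W_t(e)$ lead from $z$ to $z'$. The edge $e$ *stops* if $z=z'$, or $z'\in R(z)$, or $z\in R(z')$.

Otherwise, $z'$ was introduced to $z$ by an edge $\preceq e$, but is not among the first $K$ such vertices. So $z$ is full and $\sigma(z)\prec e$. The same holds for $z'$. Put $e$ into $E_{t+1}$, and let $W_{t+1}(e)$ consist of $A_t(z)$ reversed, then $W_t(e)$, then $A_t(z')$. This walk has both ends in $V_{t+1}$ and at most $5^{t+1}$ edges, all $\preceq e$.

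We have $|V_t|\le K^{-t}N$, $|\mathcal F_t|\le(K+1)|V_t|$ and $|H|\le K\sum_t|V_t|$. This proves property 1.

The sets $V_t$ are eventually empty, so every edge $e$ stops at some stage $t$. Let $W_j(e)$ lead from $z_j$ to $z'_j$. The route of $e$ first follows $A_0(z_0),\dots,A_{t-1}(z_{t-1})$. If $z_t\ne z'_t$, it then follows $W_t(e')$ from $z_t$ to $z'_t$, where $e'\preceq e$ is the edge introducing them. It ends with $A_{t-1}(z'_{t-1}),\dots,A_0(z'_0)$, each reversed. Empty walks are omitted. This proves property 2.

The walks $A_j$ on this route use only edges $\prec e$. The middle walk uses only edges $\preceq e'$, and $e'\in H$. This proves property 3. ∎

### B. Proof of Lemma III.2

Choose a minimal non-empty vertex set $U$ that spans at least $b|U|$ edges, and work in the graph induced on $U$. By minimality, every non-empty proper subset $T\subset U$ meets more than $b|T|$ edges. In particular, all degrees are at least $\lfloor b\rfloor+1\ge2$.

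Let $e$ be the largest edge of this graph and $u$ either of its ends. Consider the non-backtracking walks of length $r$ from $u$ whose first edge is not $e$. By the girth assumption, they are paths, they avoid the other end of $e$, and they have distinct last vertices. All these last vertices lie in $B_e(u)$. A step from a vertex $y$ has $\deg(y)-1$ choices.

If $b\ge2$, there are at least $\lfloor b\rfloor^r\ge b^{r/2}$ such paths.

If $1<b<2$, put $j=\lceil1/(b-1)\rceil\le2/(b-1)$. Any $j$ consecutive vertices of degree $2$ on one of the paths would meet at most $j+1\le bj$ edges, which is impossible. So the number of paths at least doubles every $j$ steps. It is therefore at least
$$2^{\lfloor r/j\rfloor}\ge\tfrac12\,2^{r(b-1)/2}\ge\tfrac12\,b^{r/3}.\qquad∎$$

### C. Proof of Theorem IV.2

*Upper bound.* The bound $n^2$ follows from (1). For the other bound, put
$$m_0=n\big(64\,(4\cdot10^6)^p/\varepsilon\big)^\gamma\le C_1^p\,n\varepsilon^{-\gamma}.$$
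While the number $m$ of features exceeds $m_0$, apply Theorem IV.1 with $\zeta=1$ to all pairs of distinct points, and absorb the weights. Since $\mu\le\kappa$, the relative error of a round is at most
$$40^p\kappa^{(p+2)/2}\le(4\cdot10^6)^p\Big(\frac nm\Big)^{1/\gamma}=\frac\varepsilon{64}\Big(\frac{m_0}m\Big)^{1/\gamma}.$$
Each round multiplies $m$ by at most $7/8$, and $1/\gamma\ge1/2$. Summing backwards from the last round, the errors total at most
$$\frac\varepsilon{64}\sum_{j\ge0}(7/8)^{j/2}\le\frac\varepsilon4.$$
So the accumulated weights multiply each $\|x_i-x_j\|^p$ by a factor in $[1-\varepsilon/2,\,1+\varepsilon/2]$. After division by $1+\varepsilon/2$, they have distortion at most $(1+2\varepsilon)^{1/p}\le1+\varepsilon$.

*Lower bound.* Put $\delta=p\varepsilon$. Weights of distortion at most $1+\varepsilon$ satisfy $\big|\|v\|_w^p-\|v\|^p\big|\le\delta\|v\|^p$ for every difference $v$. Since $\gamma\le2$, it suffices to prove the bound $n\min\{n,\delta^{-\gamma}\}/192$.

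Let $y=\min\{n/3,\ \delta^{-\gamma}/8\}$. If $y<1$, the bound follows from (1). Otherwise, let $N$ be the largest power of two not exceeding $y$. Let $(H_{lj})$ be an $N\times N$ Hadamard matrix, and put $\theta=N^{-1/p}$.

Use $N^2$ features $(i,l)$ and $3N$ points $a_i,b_j^+,b_j^-$. The point $a_i$ equals $1$ on the features $(i,\cdot)$ and $0$ elsewhere. The point $b_j^\pm$ equals $\pm\theta H_{lj}$ on the feature $(i,l)$, for every $i$.

Put $A=(1+\theta)^p$ and $B=(1-\theta)^p$. Then $A+B\ge2$ and $A-B\ge\theta(A+B)$. Moreover,
$$\|a_i-b_j^+\|^p+\|a_i-b_j^-\|^p=N(A+B)+2(N-1)\le2N(A+B).$$
Subtracting the errors that $w$ makes on these two pairs gives
$$(A-B)\Big|\sum_l(w_{il}-1)H_{lj}\Big|\le2\delta N(A+B).$$
Square, sum over $j$, and use $HH^\top=NI$. This gives
$$\sum_l(w_{il}-1)^2\le\frac{4\delta^2N^2}{\theta^2}=4\delta^2N^{1+2/\gamma}\le\frac N2.$$
Hence, for each $i$, at least $N/2$ of the weights $w_{il}$ are non-zero.

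Place $\lfloor n/(3N)\rfloor\ge n/(6N)$ copies on disjoint sets of features, and repeat a point to reach $n$ points. At least $nN/12\ge ny/24$ features are needed, which gives the bound. ∎

### D. Proof of Theorem IV.3

Put
$$C_2=1+\frac{\log(4C_1)}{\log(8/7)},\qquad\Lambda=2^{C_2},\qquad\kappa_0=4\cdot10^5.$$
Choose $\eta>0$ so small that
$$40\,\kappa_0\,(2\Lambda\eta\kappa_0)^{1/8}\le\frac1{4C_2}.$$
In particular, $2\Lambda\eta\kappa_0\le1$.

Let $Q$ be the set of flat pairs. If it is empty, take $S_0=\emptyset$. Otherwise, while more than $4^{-p}n$ features remain, apply Theorem IV.1 to this fixed set $Q$ with $\zeta=2\Lambda\eta$, and absorb the weights. There are at most $C_2p$ rounds. Hence every accumulated weight is at most $2^{C_2p}=\Lambda^p$.

We check by induction that each round satisfies the hypothesis of Theorem IV.1 and has relative error at most $1/(2C_2p)$. Let $v$ be the original difference of a pair in $Q$, and let $v'$ be its difference at the start of a round. The errors of the earlier rounds give $\|v'\|^p\ge\|v\|^p/2$. Therefore $v'\neq0$ and
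$$\|v'\|_\infty\le\Lambda\eta\|v\|\le\zeta\|v'\|.$$
Next, $\kappa\le\kappa_0$ because more than $4^{-p}n$ features remain, and $(p-2)/4\ge p/8$ because $p\ge4$. So the relative error of the round is at most
$$40^p\kappa_0^2(\zeta\kappa_0)^{(p-2)/4}\le\big(40\kappa_0(\zeta\kappa_0)^{1/8}\big)^p\le(4C_2)^{-p}\le\frac1{2C_2p}.$$
This completes the induction.

Let $S_0$ be the final set of features. Every flat pair satisfies $\|v\|^p/2\le\Lambda^p\|v|_{S_0}\|^p$. Thus $\|v|_{S_0}\|\ge\|v\|/(2\Lambda)\ge\eta\|v\|$. ∎

### E. Proof of Lemma V.1

Note that $g\le6\alpha$.

Suppose first that $g\le q/4$. Put $y=2^{q/(2g)}\ge4$, and apply Theorem II.2 with $\Delta=\lfloor y\rfloor$. Then $E\le\Delta^{2g}\le2^q$ and
$$E/N=\Delta/2\ge y^{1/3}\ge2^{q/(36\alpha)}.$$

Suppose now that $g>q/4$. Put $g_0=\lfloor q/8\rfloor$, so that $g_0\ge3$ and $g_0\ge q/16$. Theorem II.2 gives a cubic graph of girth at least $g_0$ with $E_0\le3^{2g_0}\le2^{q/2}$ edges. Replace each edge by a path of length
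$$T=\lceil g/g_0\rceil\le2g/g_0\le192\alpha/q\le8\alpha.$$
The new graph has girth at least $g$, and it has $E=TE_0\le8\cdot2^{3q/4}\le2^q$ edges. Its number of vertices is $N=E-E_0/3$. Hence
$$\frac EN\ge1+\frac1{3T}\ge2^{1/(3T)}\ge2^{q/(576\alpha)}.\qquad∎$$
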